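# PMU-based dynamic state and parameter estimation without data sheet or input measurements – Optimal error rates under rough load variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provably convergent estimators for synchronous generators based on phasor measurement units (PMUs) typically need known reactances and a known or constant mechanical torque. We remove both requirements for the third-order flux-decay model. We assume known prior bounds, a load angle below 90°, unknown inputs with $r\ge2$ square-integrable derivatives, and a rank condition on the Brownian fluctuations and steps that the loads induce in the terminal current. Then two least-squares fits recover all seven parameters, the three states and both inputs from terminal data on a fixed time window. With $n$ samples, i.i.d. zero-mean noise of fixed variance and further arbitrary errors of root-mean-square size $\varepsilon$, the parameter errors are asymptotically of order $(\varepsilon+n^{-1/2})^\gamma$. For $r=2$, the exponents range from $7/8$ for the stator impedance, through $3/8$ for the inertia, to $1/8$ for the damping. Under Gaussian noise, no estimator improves any of them in the worst case. For machines with any number of damper windings, unequal rotor axes and Brownian excitation of full rank, we also prove that inertia and damping can be estimated consistently.

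## I. Introduction

### A. Motivation

A transmission system operator needs dynamic models of plants that it does not own and whose documentation may be missing. Lorenz-Meyer, Suchantke and Schiffer [1] propose to recover such models from PMU data. They show that the estimator of [2], [3] has ultimately bounded errors under small bounded noise and persistent excitation.

That estimator still needs much of the missing information. It identifies the inertia and the damping, given the stator resistance, two reactances and the mechanical torque. An unknown torque is allowed in [2] if it is constant, and an unknown governor is named as future work in [3]. The observers for the fourth-order model in [4] use known parameters and a measured mechanical power. Other methods fit parametric models of the machine or its controls [5], [6]. Recent identifiability and observability studies are local [7], [8] or assume known inputs and parameters [9].

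This leaves open the question that motivates [1]: what can be learned about a generator from its terminals when its data sheet, governor and exciter are all unknown, and how accurately? We show that the answer depends on the roughness of the record. A smooth record is compatible with every parameter vector. Load steps and diffusive load fluctuations, however, reach the terminals instantly, whereas the controllers respond through lags. Wrong parameters can explain such a record only with inputs that are too rough.

Special cases of this idea underlie load rejection tests [10] and event-based inertia estimation [11]. The closest mathematical work is that of Datta and Stein [12]. They use averaging and differencing to estimate consistently the slope of a linear regression with an unobserved confounder. Minimax bounds for a spectral version of that regression appear in [13]. Rough *known* inputs are used for identification in [14]. In our problem the regressors are hidden states that depend nonlinearly on the unknown parameters, and the unknown inputs may be feedback functions of the record.

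### B. Contributions

We prove three results.

1. Under assumptions (A1)–(A3) below, an explicit estimator recovers all parameters, states and inputs of the flux-decay model. The guarantee holds over the whole prior parameter box. Zero-mean i.i.d. noise need not be small, since its effect vanishes as the sampling becomes dense.
2. Under Gaussian noise, the rate obtained for each parameter is minimax optimal. The lower bounds for inertia and damping remain valid if the resistance and the reactances are known.
3. For a model class covering any number of damper windings, and under Brownian excitation of full rank, we characterize when inertia and damping can be estimated consistently. No rate is claimed in this case.

To our knowledge, no global guarantee or optimal rate was previously available with unknown reactances and two unknown time-varying inputs. The tools we borrow are controlled paths [15], pre-averaging [16], modulating functions [17] and the two-point method for lower bounds [18].

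Section II introduces the model. Section III contains the estimator and the matching bounds. Section IV treats damper windings, and Section V concludes.

## II. Model of the electric power system

We consider one generator in a network of arbitrary size, on a time window normalized to $[0,1]$. Its state $x=(\delta,\ \omega-\omega_{\rm s},\ E_{\rm q}')$ consists of the rotor angle, the relative shaft speed and the internal voltage. The flux-decay model [1], [19] is

$$
\dot x_1=x_2,\qquad \dot x_2=-a_1x_2-a_2T_{\rm e}+u_{\rm m},\qquad \dot x_3=-b_1x_3-b_2I_{\rm d}+u_{\rm f}, \tag{1}
$$

with

$$
a_1=\frac{\omega_{\rm s}D}{2H},\quad a_2=\frac{\omega_{\rm s}}{2H},\quad b_1=\frac1{T_{\rm d0}'},\quad b_2=\frac{x_{\rm d}-x_{\rm d}'}{T_{\rm d0}'},\quad u_{\rm m}=a_2T_{\rm m},\quad u_{\rm f}=b_1E_{\rm f}.
$$

Here $H$ is the inertia constant, $D$ the damping, $T_{\rm d0}'$ the open-circuit time constant, $x_{\rm d}$ and $x_{\rm d}'$ the direct-axis reactances, $T_{\rm m}$ the mechanical torque and $E_{\rm f}$ the field voltage.

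The terminal phasors are $\vec V=V_{\rm t}{\rm e}^{{\rm j}\theta_{\rm t}}$ and $\vec I=I_{\rm t}{\rm e}^{{\rm j}\phi_{\rm t}}=(I_{\rm q}-{\rm j}I_{\rm d}){\rm e}^{{\rm j}x_1}$. The terminal active and reactive powers are $P_{\rm t}$ and $Q_{\rm t}$. With the stator resistance $R_{\rm s}$ and the quadrature-axis reactance $x_{\rm q}$, put $Z=R_{\rm s}+{\rm j}x_{\rm q}$ and $\kappa=x_{\rm q}-x_{\rm d}'$. Then

$$
\vec V+Z\vec I=\rho\,{\rm e}^{{\rm j}x_1},\qquad \rho=x_3+\kappa I_{\rm d},\qquad T_{\rm e}=\rho I_{\rm q}=P_{\rm t}+R_{\rm s}I_{\rm t}^2. \tag{2}
$$

Both inputs and the entire vector $\vartheta=(Z,a_1,a_2,\kappa,b_1,b_2)\in\mathbb R^7$ are unknown.

The rest of the network enters only through the regularity of the current. Fix a realization of a standard Brownian motion $W$ in $\mathbb R^d$ and finitely many switching times $t_i\in(0,1)$. The estimator knows neither.

**Definition 1.** A signal $f$ on $[0,1]$ is *load-driven* if there are an $\mathbb R^d$-valued function $f^\sharp$ and a constant $B$ such that $|f|,|f^\sharp|\le B$ and

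$$
|f^\sharp(t)-f^\sharp(s)|\le B(t-s)^{1/3},\qquad |f(t)-f(s)-f^\sharp(t)^\top(W(t)-W(s))|\le B(t-s)^{2/3}
$$

whenever $(s,t]$ contains no switching time. The infimum of such $B$ is denoted by $\|f\|_{\mathcal A}$. With $\Delta_if$ the jump at $t_i$, define

$$
[f,g]=\int_0^1f^{\sharp\top}g^\sharp\,dt+\sum_i\Delta_if\,\Delta_ig,\qquad [f]=[f,f].
$$

Vector and complex signals are treated componentwise. Lipschitz signals are load-driven with $f^\sharp=0$. Since $W$ is $1/3$-Hölder, Taylor's formula shows that smooth functions of load-driven signals are load-driven. Their norms stay bounded on bounded sets, and $\sharp$ obeys the chain rule.

**Remark 1.** Suppose that the loads are Ornstein–Uhlenbeck processes [20] plus steps. Away from singularities of the network equations, the current is a smooth function of the loads and of the Lipschitz dynamic states of the grid. It is therefore load-driven.

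## III. Dynamic state and parameter estimation with unknown reactances and unknown inputs

The PMU samples $y=(V_{\rm t},\theta_{\rm t},I_{\rm t},\phi_{\rm t})$, with unwrapped angles, and reports

$$
y_k=y(k/n)+e_k+w_k,\quad k=0,\dots,n-1,\qquad \frac1n\sum_k|e_k|^2\le\varepsilon^2. \tag{3}
$$

The errors $e_k$ are otherwise arbitrary, so they include the bounded noise of [1]. The vectors $w_k$ are i.i.d. with zero mean and component variances at most $\sigma^2$. Their law is unknown and $\sigma$ is fixed. The trajectory is held fixed, and probabilities refer to the measurement noise. We study the limit

$$
\eta:=\varepsilon+n^{-1/2}\to0 .
$$

A check, as in $\check\vartheta$, marks a trial value, and $\tilde\vartheta=\check\vartheta-\vartheta$. For $z\in\mathbb R^4$, let $\Psi(z;\check Z)=z_1+\check Zz_3{\rm e}^{{\rm j}(z_4-z_2)}$. Put $p=(x_3,I_{\rm d},I_{\rm q})^\top$, let $p_l^\sharp\in\mathbb R^3$ be its coefficient with respect to $W_l$, and define

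$$
G=\sum_{l=1}^d\int_0^1(p\times p_l^\sharp)(p\times p_l^\sharp)^\top dt+\sum_i\big(p(t_i)\times\Delta_ip\big)\big(p(t_i)\times\Delta_ip\big)^\top .
$$

Fix a load-driven current $(I_{\rm t},\phi_{\rm t})$, an integer $r\ge2$ and constants $L,\beta>0$. Let $\Theta$ be a compact box with nonempty interior on which $a_2,b_1,b_2>0$. Write $\mathcal H^r$ for the $L^2$ Sobolev space of order $r$ on $[0,1]$. We denote by $\mathcal C$ the class of all parameters, inputs and solutions of (1), (2) with this current that satisfy the following.

- **(A1) Prior bounds.** $\vartheta\in\Theta$, $\ |x(t)|,|y(t)|\le L$, and $\|u_{\rm m}\|_{\mathcal H^r},\|u_{\rm f}\|_{\mathcal H^r}\le L$.
- **(A2) Operating region.** At all times, $V_{\rm t}\ge\beta$, $\ |x_1-\theta_{\rm t}|\le\pi/2$, and $\operatorname{Re}\Psi(y;\check Z)\ge\beta$ for every $\check\vartheta\in\Theta$.
- **(A3) Excitation.** $\lambda_{\min}(G)\ge\beta$ and $[T_{\rm e}]\ge\beta$.

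The estimator may use $\Theta,L,\beta,r$ and $\varepsilon$. Constants $C$ may depend on $\Theta,L,\beta,r,\sigma$, the fixed kernels, the current, $W$ and the switching times. All order symbols, including $O_P$, are uniform over $\mathcal C$ and over the noise in (3).

**Remark 2.** Since $\operatorname{Re}\Psi=V_{\rm t}+(\check R_{\rm s}P_{\rm t}+\check x_{\rm q}Q_{\rm t})/V_{\rm t}$, a machine that exports active and reactive power meets the last part of (A2) for *all* nonnegative trial resistances and reactances. The value $r=2$ covers any strictly proper linear speed governor. It also covers the voltage regulator and stabilizer of [2, Eq. (18)]. In both cases the derivative of the input is a function of Lipschitz states.

We use the algebraic observer of [3], evaluated at trial parameters:

$$
\begin{aligned}
X_{\rm m}&=z_2+\operatorname{Arg}\Psi, & U_{\rm m}&=z_1z_3\cos(z_2-z_4)+\check R_{\rm s}z_3^2,\\
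X_{\rm f}&=|\Psi|-\check\kappa\,U_{\rm f}, & U_{\rm f}&=z_3\sin(X_{\rm m}-z_4).
\end{aligned}\tag{4}
$$

We multiply these four functions by a smooth cutoff in $z$. It equals one where $|z|\le L$ and $\min_\Theta\operatorname{Re}\Psi\ge\beta$, and it has compact support in $\{\min_\Theta\operatorname{Re}\Psi>0\}$. The functions are then smooth on $\mathbb R^4\times\Theta$, with bounded derivatives.

By (2), $\Psi(y;Z)=\rho\,{\rm e}^{{\rm j}(x_1-\theta_{\rm t})}$, so (A2) gives $\rho\ge\beta$. Hence, at $z=y$ and $\check\vartheta=\vartheta$, the functions (4) return $x_1,T_{\rm e},x_3,I_{\rm d}$. Moreover, $V_{\rm t}$ and $\theta_{\rm t}-x_1$ are the modulus and principal argument of $\rho-Z(I_{\rm q}-{\rm j}I_{\rm d})$. As the states are uniformly Lipschitz, $\|y\|_{\mathcal A}\le C$.

The model now splits into two *channels* of the same form,

$$
X^{(q)}+c_1X^{(q-1)}+c_2U=u . \tag{5}
$$

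| Channel | $q$ | $X$ | $U$ | $c=(c_0,c_1,c_2)$ | Time scale $h$ |
|---|---|---|---|---|---|
| mechanical (m) | 2 | $x_1$ | $T_{\rm e}$ | $(Z,a_1,a_2)$ | $\eta^{1/(r+2)}$ |
| field (f) | 1 | $x_3$ | $I_{\rm d}$ | $(\kappa,b_1,b_2)$ | $\eta^{1/(r+1)}$ |

Thus $\eta=h^{r+q}$ and $h_{\rm f}\le h_{\rm m}$. We omit the channel index when an argument applies to both. Since $u$ and $X^{(q-1)}$ are Lipschitz, $X^{(q)}$ is load-driven and $[X^{(q)}]=c_2^2[U]$.

### A. Excitation by rough load variations

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$, and define the filters

$$
K_kf(t)=\int_0^1\varphi^{(k)}(s)f(t-hs)\,ds,\qquad t\in[2h,1].
$$

They are bounded on $L^2$ uniformly in $h$. They satisfy $K_{k+1}f=hK_k\dot f$ for $f\in\mathcal H^1$, and they annihilate constants if $k\ge1$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ on the interval where the signals are defined. Put $f^{[n]}(t)=f(\lfloor nt\rfloor/n)$.

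The first lemma collects facts of a standard type about Brownian paths, in the uniform form that we need.

**Lemma 1.** *For almost every $W$, all load-driven $f,g$ satisfy the following.*

*(i) $\|f(\cdot+\tau)-f\|\le C\tau^{1/2}\|f\|_{\mathcal A}$ and $\|f^{[n]}-f\|\le Cn^{-1/2}\|f\|_{\mathcal A}$. In particular, $\|K_kf\|\le Ch^{1/2}\|f\|_{\mathcal A}$ for $k\ge1$.*

*(ii) For $k,l\ge1$ and $\Gamma_{kl}=\int\varphi^{(k-1)}\varphi^{(l-1)}$, we have $h^{-1}\langle K_kf,K_lg\rangle\to\Gamma_{kl}[f,g]$ as $h\to0$, uniformly over $\|f\|_{\mathcal A},\|g\|_{\mathcal A}\le1$.*

*(iii) If $f$ is of class $\mathcal H^1$ on an open interval, then $f^\sharp=0$ there. In particular, $f^\sharp$ is unique.*

*Proof.* Extend $W$ to a Brownian motion on $\mathbb R$. For $k\ge1$ we have $K_kW(t)=\int\varphi^{(k-1)}((t-s)/h)\,dW(s)$. The quantities

$$
h^{-1}\int_a^bK_kW\,(K_lW)^\top dt\qquad\text{and}\qquad h^{-1}\int_0^1|W(t+h)-W(t)|^2dt
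$$

have means $(b-a)\Gamma_{kl}\mathbb I$ and $d$. Their variances are $O(h)$, because the integrands are independent at distances above $h$. By the Borel–Cantelli lemma, they converge almost surely to their means along $h=i^{-2}$, simultaneously for all $a,b$ that are rational or switching times.

Consecutive values of this sequence differ by $O(h^{3/2})$, and $W$ is $2/5$-Hölder. Between them, $K_kW$ and $W(\cdot+h)-W$ therefore change by $O(h^{3/5})=o(h^{1/2})$. So both limits hold as $h\to0$.

Next, $n\|W^{[n]}-W\|^2$ is an average of $n$ independent copies of $\int_0^1|W|^2$. Its fourth central moment is $O(n^{-2})$, so it is almost surely bounded in $n$.

This proves (i) for $W$. Definition 1 transfers it to $f$, because the times affected by a switching have measure $O(\tau)$ and $O(1/n)$, respectively.

For (ii), Definition 1 gives

$$
K_kf(t)=f^\sharp(t)^\top K_kW(t)+\sum_i\Delta_if\ \varphi^{(k-1)}\Big(\frac{t-t_i}h\Big)+\text{remainder}.
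$$

The remainder is $O(h^{1/3})$ on the intervals $[t_i,t_i+h]$ and $O(h^{2/3})$ elsewhere. Its norm is thus $o(h^{1/2})$. In $\langle K_kf,K_lg\rangle$, the products of a Brownian term and a jump term contribute $O(h^{4/3})$. The jump terms contribute $h\Gamma_{kl}\sum_i\Delta_if\Delta_ig$ for small $h$. For the Brownian terms, approximate $f^\sharp g^{\sharp\top}$ uniformly by a step function and apply the first limit above. By piecewise equicontinuity, one partition serves for all $f,g$.

For (iii), let $\varpi$ be smooth and supported in the interval. Then $\|K_1(\varpi f)\|=O(h)$, so (ii) gives $\int\varpi^2|f^\sharp|^2=0$. ∎

From now on, $W$ is such a path. The next lemma shows that *every* wrong impedance makes the output of the algebraic observer rough.

**Lemma 2.** *On $\mathcal C$, in both channels and for all trial values,*

$$
[U]\ge1/C,\qquad [X(y;\check c_0)-X]\ge|\tilde c_0|^2/C, \tag{6}
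$$

*where $\check Z=Z$ in the field channel.*

*Proof.* Write $\tilde Z=\tilde R+{\rm j}\tilde x$. By (2), the signal $g=X_{\rm m}(y;\check Z)-x_1$ is an argument of

$$
\psi=\rho+\tilde Z(I_{\rm q}-{\rm j}I_{\rm d})=\ell_1^\top p+{\rm j}\,\ell_2^\top p,\qquad \ell_1=(1,\ \kappa+\tilde x,\ \tilde R)^\top,\quad \ell_2=(0,\ -\tilde R,\ \tilde x)^\top ,
$$

and $\beta\le|\psi|\le C$. The vector

$$
\ell=\ell_1\times\ell_2=(\kappa\tilde x+|\tilde Z|^2,\ -\tilde x,\ -\tilde R)^\top
$$

satisfies $|\ell|\ge|\tilde Z|$. Lagrange's identity for cross products gives

$$
g_l^\sharp=\frac{\ell^\top(p\times p_l^\sharp)}{|\psi|^2},\qquad \sin\Delta_ig=\frac{\ell^\top(p(t_i)\times\Delta_ip)}{|\psi(t_i-)|\,|\psi(t_i)|}.
$$

Therefore $[g]\ge\ell^\top G\ell/C\ge\beta|\tilde Z|^2/C$. The bound on $[T_{\rm e}]$ is part of (A3).

Since $x_3$ is Lipschitz, the third components of the cross products in $G$ are $x_3I_{{\rm d},l}^\sharp$ and $x_3\Delta_iI_{\rm d}$. Hence $L^2[I_{\rm d}]\ge G_{33}\ge\beta$. Finally, $X_{\rm f}(y;\check\kappa)-x_3=-\tilde\kappa I_{\rm d}$. ∎

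**Remark 3 (when (A3) holds).** Under (A2), either of the following conditions gives $G\succ0$ and $[T_{\rm e}]>0$.

(a) *On some interval, however short, $x_3\ne0$ and $\vec I^\sharp$ has real rank two.* Suppose that $\ell^\top G\ell=0$ with $\ell\neq0$. On that interval, $\ell\times p$ is orthogonal to $p$ and to all $p_l^\sharp$. These vectors span $\mathbb R^3$, so $p$ is parallel to $\ell$. Then $p$ is a constant vector times $x_3$ and hence Lipschitz, which contradicts Lemma 1(iii). Moreover, $T_{\rm e}^\sharp=\rho I_{\rm q}^\sharp+\kappa I_{\rm q}I_{\rm d}^\sharp\ne0$.

(b) *Three switchings have linearly independent vectors $p(t_i)\times\Delta_ip$, and some switching changes $T_{\rm e}$.* This is immediate from the definitions.

**Remark 4 (why roughness and $r\ge2$ are needed).** Suppose that $y\in\mathcal H^{r+2}$ and (A2) holds. For any $\check\vartheta\in\Theta$, define states by (4) and inputs by (5). These inputs lie in $\mathcal H^r$, depend continuously on $\check\vartheta$ in that norm, and reproduce $y$ exactly. So no parameter is identifiable from a smooth record, even a noiseless and persistently exciting one. This reflects the flatness of the model noted in [2].

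If the inputs are only known to lie in $\mathcal H^1$, the change $(c_1,u)\to(c_1+\tilde c_1,\ u+\tilde c_1X^{(q-1)})$ leaves every record unchanged. Then $D$ and $T_{\rm d0}'$ are not identifiable.

### B. The estimator and its error under measurement noise

In each channel, we first average $M=\lceil\sqrt{nh}\rceil$ consecutive samples:

$$
\bar y(t)=\frac1M\sum_{i=0}^{M-1}y_{\lfloor nt\rfloor-i},\qquad t\in[h,1).
$$

The averaging time $h_0=M/n$ satisfies $h_0\le2\eta h^{1/2}=o(h)$. We then define

$$
\mathcal R(\check c)=(K_{r+q}+h\check c_1K_{r+q-1})X(\bar y;\check c_0)+h^q\check c_2K_rU(\bar y;\check c_0),\qquad \hat c\in\arg\min_{\check c}\|\mathcal R(\check c)\|, \tag{7}
$$

where $\check c$ ranges over the corresponding factor of $\Theta$. The mechanical channel is solved first, and its result $\hat Z$ is inserted in the field channel. For fixed $\check c_0$, the residual is affine in $(\check c_1,\check c_2)$. The nonlinear searches therefore have dimensions two and one.

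The states and inputs are estimated by

$$
\widehat{X^{(k)}}=h^{-k}K_kX(\bar y;\hat c_0)\quad(0\le k\le q),\qquad \hat u=\widehat{X^{(q)}}+\hat c_1\widehat{X^{(q-1)}}+\hat c_2K_0U(\bar y;\hat c_0). \tag{8}
$$

**Proposition 1.** *Consider the class $\mathcal C$ and the measurements (3). As $\eta\to0$, the estimator (7) satisfies, in both channels,*

$$
|\hat c_0-c_0|=O_P(h^{r+q-1/2}),\qquad|\hat c_1-c_1|=O_P(h^{r-3/2}),\qquad|\hat c_2-c_2|=O_P(h^{r-1/2}).
$$

*The estimates (8) have errors $O_P(h^{1/2})$ in $L^2(2h,1)$.*

The noise in (3) is not small, and it passes through the nonlinear functions (4). The next lemma shows that our choice of $M$ keeps the resulting bias at order $\eta$. Let $Af(t)=M^{-1}\sum_{i=0}^{M-1}f(t-i/n)$. This operator commutes with differentiation.

**Lemma 3.** *Let $F$ be smooth on $\mathbb R^4\times\Theta$ with bounded derivatives. Then*

$$
K_kF(\bar y;\check\vartheta)=K_kAF(y;\check\vartheta)+\varrho+\nu ,
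$$

*where $\sup_\Theta\|\varrho\|\le C\eta$ for $k\ge1$ and $\sup_\Theta\|\varrho\|\le C\eta h^{-1/2}$ for $k=0$. Moreover,*

$$
\sup_\Theta\|\nu\|=O_P(\eta h^{-1/2}),\qquad\sup_\Theta|\langle g,\nu\rangle|=O_P(\eta B) \tag{9}
$$

*for every nonrandom $g(t;\check\vartheta)$ whose $\check\vartheta$-derivatives of orders $0$ to $4$ have norm at most $B$. The constants depend on $F$ only through its derivative bounds.*

*Proof.* Fix $\check\vartheta$, and let $\bar w(t)$ be the moving average of the $w_k$. Its law does not depend on $t$. Put

$$
N=F(Ay+\bar w)-\mathbb EF(Ay+\bar w),\qquad \Phi(z)=\mathbb EF(z+\bar w)-F(z).
$$

Then

$$
F(\bar y)-AF(y)=N+\big(F(\bar y)-F(Ay+\bar w)\big)+\Phi(Ay)+\big(F(Ay)-AF(y)\big).
$$

Set $\nu=K_kN$, and let $\varrho$ be the filtered sum of the other three terms. We bound these in turn.

The first has norm at most $C(\varepsilon+\|y^{[n]}-y\|)\le C\eta$.

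For the second, Taylor's formula and $\mathbb E\bar w=0$ give $|\Phi|,|\nabla\Phi|\le C/M\le C\eta h^{-1/2}$. If $k\ge1$, the filter annihilates constants, so Lemma 1(i) improves this to $\|K_k\Phi(Ay)\|\le Ch^{1/2}/M\le C\eta$.

For the third, Taylor expansion about $Ay(t)$ gives the pointwise bound $CM^{-1}\sum_i|y(t-i/n)-y(t)|^2$. By Lemma 1(i), its $L^1$ norm is at most $Ch_0$. By Young's inequality, the filtered term has $L^2$ norm at most $Ch^{-1/2}h_0\le C\eta$.

The variable $N(t)$ is centered with variance at most $C/M$. It is independent of $N(s)$ if $|t-s|\ge h_0$. Thus, for every nonrandom $f$,

$$
\mathbb E\langle f,N\rangle^2\le\frac{Ch_0}M\|f\|^2=\frac Cn\|f\|^2 .
$$

Taking for $f$ the kernel of $K_k$, and then $f=K_k^*g$, yields $\mathbb E\|\nu\|^2\le C\eta^2/h$ and $\mathbb E\langle g,\nu\rangle^2\le C\eta^2\|g\|^2$. The same bounds hold for the $\check\vartheta$-derivatives of $\nu$. Integrating them over $\Theta$ and using the Sobolev embedding $\mathcal H^4(\Theta)\subset C(\Theta)$ in dimension seven gives (9). ∎

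*Proof of Proposition 1.* We first treat the mechanical channel, together with the field channel for known $Z$.

*Step 1: the residual at the true parameters.* Replace each term $F(\bar y)$ in $\mathcal R(c)$ by $AF(y)$. By (5), the result is $h^qK_rAu=\eta K_0Au^{(r)}$, which has norm at most $C\eta$. Lemma 3 therefore gives

$$
\mathcal R(c)=\varrho_0+\nu_0,\qquad\|\varrho_0\|=O_P(\eta),\qquad \nu_0\text{ satisfies (9)}. \tag{10}
$$

*Step 2: an exact factorization.* Define the scaled error

$$
v=(v_0,v_1,v_2)=(\tilde c_0,\ h^{q+1}\tilde c_1,\ h^q\tilde c_2). \tag{11}
$$

Put $X^\nabla=\int_0^1\partial_{c_0}X(\cdot\,;c_0+s\tilde c_0)\,ds$, and define $U^\nabla$ likewise. Then $\mathcal R(\check c)=\mathcal R(c)+\hat\Xi(\check c)v$, with

$$
\begin{aligned}
\hat\Xi_0&=(K_{r+q}+h\check c_1K_{r+q-1})X^\nabla(\bar y)+h^q\check c_2K_rU^\nabla(\bar y),\\
\hat\Xi_1&=h^{-q}K_{r+q-1}X(\bar y;c_0),\qquad\hat\Xi_2=K_rU(\bar y;c_0).
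\end{aligned}
$$

Let $\Xi$ be the nonrandom counterpart of $\hat\Xi$, with $AF(y)$ in place of each $F(\bar y)$. Then $\Xi_1=K_{r-1}AX^{(q)}$, and $r-1\ge1$. By Lemma 1(i), $\Xi$ and its $\check c$-derivatives have norm $O(h^{1/2})$. By Lemma 3,

$$
\sup_{\check c}\|\hat\Xi-\Xi\|=O_P(\eta h^{-q-1/2})=O_P(h^{3/2}). \tag{12}
$$

Combining (9), (10) and (12),

$$
\sup_{\check c}|\langle\mathcal R(c),\hat\Xi\rangle|\le\sup_{\check c}\Big(\|\mathcal R(c)\|\,\|\hat\Xi-\Xi\|+\|\varrho_0\|\,\|\Xi\|+|\langle\nu_0,\Xi\rangle|\Big)=O_P(\eta h^{1/2}). \tag{13}
$$

*Step 3: coercivity.* For load-driven $f$ we have $\|Af-f\|\le Ch_0^{1/2}\|f\|_{\mathcal A}$, and $h_0=o(h)$. Hence, in $L^2$,

$$
\Xi(\check c)v=K_{r+q}\big(X(y;\check c_0)-X\big)+v_1K_{r-1}X^{(q)}+v_2K_rU+o(h^{1/2})|v| .
$$

Distinct derivatives of $\varphi$ are linearly independent, as the Fourier transform shows. So the matrix $(\Gamma_{kl})$ with indices in $\{r-1,r,r+q\}$ has a smallest eigenvalue $\gamma_0>0$. The three filtered signals have $\mathcal A$-norm at most $C|v|$, and their covariation matrix is positive semidefinite. Lemma 1(ii) then gives

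$$
h^{-1}\|\Xi v\|^2\ge\gamma_0\Big([X(y;\check c_0)-X]+v_1^2c_2^2[U]+v_2^2[U]\Big)-o(1)|v|^2 .
$$

By (6) and (12), with probability tending to one,

$$
\|\hat\Xi(\check c)v\|^2\ge h|v|^2/C\quad\text{for all trial values }\check c. \tag{14}
$$

At $\check c=\hat c$, the inequality $\|\mathcal R(\hat c)\|\le\|\mathcal R(c)\|$ implies $\|\hat\Xi v\|^2\le2|\langle\mathcal R(c),\hat\Xi v\rangle|$. By (13) and (14), $|v|=O_P(\eta h^{-1/2})$. In view of (11), these are the stated rates.

*Step 4: insertion of $\hat Z$.* In the field channel, Lemmas 1 and 3 give $\sup_\Theta\|K_k\partial_ZF(\bar y)\|=O_P(h_{\rm f}^{1/2})$ for $k\ge1$. Replacing $Z$ by $\hat Z$ thus changes each filtered term by

$$
O_P(\eta\,h_{\rm m}^{-1/2}h_{\rm f}^{1/2})=O_P(\eta).
$$

This change can be included in $\varrho$, so Steps 1–3 remain valid.

*Step 5: states and inputs.* Lemma 3 and the bounds on $\hat Z$ and $\hat\kappa$ give

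$$
\widehat{X^{(k)}}=K_0AX^{(k)}+O_P(\eta h^{-k-1/2}),\qquad K_0U(\bar y;\hat c_0)=K_0AU+O_P(\eta h^{-1/2}).
$$

For $k\le q$ these errors are $O_P(h^{3/2})$. Moreover, $\|K_0Af-f\|\le Ch^{1/2}\|f\|_{\mathcal A}$, and $|\hat c-c|=O_P(h^{1/2})$. The claim follows from (5) and (8). ∎

### C. Limits on the accuracy of any estimator

Call an element of $\mathcal C$ *interior* if $\vartheta$ lies in the interior of $\Theta$ and (A1)–(A3) still hold with a smaller $L$ and a larger $\beta$.

**Proposition 2.** *Fix an interior element of $\mathcal C$. There is a constant $C$ such that, for every sufficiently small $\lambda>0$ and then all sufficiently small $\eta$, the following holds. If the scaled errors (11) of $\check\vartheta$ satisfy $|v|\le\lambda\eta h^{-1/2}$ in both channels, then $\mathcal C$ contains a generator with parameters $\check\vartheta$ whose terminal record $\check y$ satisfies*

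$$
\Big(\frac1n\sum_k|\check y(k/n)-y(k/n)|^2\Big)^{1/2}\le C\lambda\eta . \tag{15}
$$

Thus parameter errors of the orders in Proposition 1 can be hidden by admissible changes of the torque and the field voltage. The second generator must solve the nonlinear model exactly, which we achieve by a fixed-point argument.

*Proof.* Constants are independent of $\lambda\le1$.

*Step 1: target states.* Put $X^\circ=X(y;\check\vartheta)$ and $U^\circ=U(y;\check\vartheta)$. With the parameters $\check\vartheta$, the states $X^\circ$ would reproduce $y$ exactly in (2), but in general they are rough. Define

$$
\xi=X^\circ-X,\qquad\mu=\tilde c_1X^{(q-1)}+(\check c_2U^\circ-c_2U),\qquad\mathcal P=\partial_t^q+\check c_1\partial_t^{q-1}.
$$

By (5), $\mathcal PX=u+\mu-\check c_2U^\circ$. Since $h_{\rm f}\le h_{\rm m}$, the bound $|\tilde Z|\le\lambda\eta h^{-1/2}$ holds in both channels. Hence

$$
\|\xi\|_{\mathcal A}\le C\lambda\eta h^{-1/2},\qquad\|\check c_2U^\circ-c_2U\|_{\mathcal A}\le C\lambda h^{r-1/2},\qquad|\tilde c_1|\le\lambda h^{r-3/2}.
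$$

Let $S$ be convolution with an even mollifier of width $h$. Signals are extended beyond $[0,1]$ by constants, except that $X^{(q-1)}$ is extended by integrating the extension of $X^{(q)}$. Lemma 1(i) gives

$$
\|f-Sf\|\le Ch^{1/2}\|f\|_{\mathcal A},\qquad\|Sf\|_{\mathcal H^k}\le Ch^{1/2-k}\|f\|_{\mathcal A}\quad(k\ge1).
$$

For $f=X^{(q-1)}$, the derivative $\dot f$ is load-driven. Thus $\|Sf\|_{\mathcal H^r}\le Ch^{3/2-r}$. The identity

$$
f(t+\tau)+f(t-\tau)-2f(t)=\int_0^\tau\big(\dot f(t+s)-\dot f(t-s)\big)ds
$$

also gives $\|f-Sf\|\le Ch^{3/2}$. Altogether,

$$
\begin{gathered}
\|\xi-S\xi\|\le C\lambda\eta,\qquad\|\mu-S\mu\|+\|S\xi\|_{\mathcal H^q}\le C\lambda h^r,\\
\|\mathcal PS\xi\|_{\mathcal H^r}+\|S\mu\|_{\mathcal H^r}\le C\lambda .
\end{gathered}\tag{16}
$$

*Step 2: a correction operator.* Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$ and $\int s\chi(s)\,ds=0$. For $g\in L^2(0,1)$, extended by zero, put $\mathcal Qg(t)=\int\chi(s)g(t-hs)\,ds$. Let $\mathcal Tg$ solve $\mathcal P(\mathcal Tg)=\mathcal Qg-g$ with zero initial values.

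By the two moment conditions, the $q$-fold primitive of $\mathcal Qg-g$ is the convolution of $g$ with a kernel supported in $[0,h]$ whose $L^1$ norm is $O(h^q)$. This primitive equals $\mathcal Tg+\check c_1\int_0^t\mathcal Tg$. Young's and Gronwall's inequalities give

$$
\|\mathcal Tg\|\le Ch^q\|g\|,\qquad\|\mathcal Tg\|_{\mathcal H^q}\le C\|g\|,\qquad\|\mathcal Qg\|_{\mathcal H^r}\le Ch^{-r}\|g\|. \tag{17}
$$

*Step 3: an exact solution.* For a pair $(g_{\rm m},g_{\rm f})$, set in each channel

$$
\check X=X+S\xi+\mathcal Tg,\qquad\check u=u+\mathcal PS\xi+S\mu+\mathcal Qg .
$$

Let $\check U_{\rm m}$ and $\check U_{\rm f}$ be the torque $\rho I_{\rm q}$ and the current $I_{\rm d}$ computed from the states $\check X$, the parameter $\check\kappa$ and the given terminal current. In this computation, clip $\check X_{\rm f}$ at $\pm(L+1)$. The map $\check X\mapsto\check U$ is then globally Lipschitz, pointwise in time, and it sends $X^\circ$ to $U^\circ$ for small $\eta$.

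Substitution shows that the model equations $\mathcal P\check X+\check c_2\check U=\check u$ are equivalent to

$$
g=\mu-S\mu+\check c_2(\check U-U^\circ). \tag{18}
$$

By (17), the right-hand side is a contraction on $L^2\times L^2$ for small $\eta$. Let $g$ be its fixed point.

Put $\zeta=\check X-X^\circ=S\xi-\xi+\mathcal Tg$ and $\bar\zeta=\|\zeta_{\rm m}\|+\|\zeta_{\rm f}\|$. From (16)–(18),

$$
\|g\|\le C(\lambda h^r+\bar\zeta),\qquad\bar\zeta\le C\lambda\eta+C(h_{\rm m}^2+h_{\rm f})\bar\zeta .
$$

Hence $\bar\zeta\le C\lambda\eta$ and $\|g\|\le C\lambda h^r$. It follows that

$$
\|\check u-u\|_{\mathcal H^r}\le C\lambda,\qquad\|\check X-X\|_{\mathcal H^q}\le C\lambda h^r .
$$

So all three states converge uniformly to the original ones, and the clipping is inactive for small $\eta$. The voltage defined by (2) also converges uniformly. We take the branch of its angle that is close to $\theta_{\rm t}$. For the fixed current, $G$ and $[T_{\rm e}]$ are continuous with respect to the parameters and to uniform convergence of the Lipschitz states. As the original element is interior, the new one belongs to $\mathcal C$ for small $\lambda$ and $\eta$.

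*Step 4: the sampled records.* The records $\check y$ and $y$ both arise from (2) with parameters $\check\vartheta$, at the states $\check X$ and $X^\circ$, respectively. Thus $|\check y-y|\le C(|\zeta_{\rm m}|+|\zeta_{\rm f}|)$ pointwise. Now $\zeta=(\check X-X)-\xi$, and $\check X-X$ is uniformly Lipschitz. By Lemma 1(i),

$$
\|\zeta^{[n]}-\zeta\|\le C/n+Cn^{-1/2}\|\xi\|_{\mathcal A}=o(\eta).
$$

Together with $\bar\zeta\le C\lambda\eta$, this proves (15). ∎

The two propositions yield our main result.

**Corollary 1.** *Consider the class $\mathcal C$ defined by (A1)–(A3) and the measurements (3). Let $\omega_*$ be any one of the seven physical parameters, with the exponent $\gamma$ from the following table.*

| $\omega_*$ | $R_{\rm s},\ x_{\rm q}$ | $x_{\rm d}'$ | $H$ | $T_{\rm d0}',\ x_{\rm d}$ | $D$ |
|---|---|---|---|---|---|
| $\gamma$ | $\dfrac{2r+3}{2r+4}$ | $\dfrac{2r+1}{2r+2}$ | $\dfrac{2r-1}{2r+4}$ | $\dfrac{2r-3}{2r+2}$ | $\dfrac{2r-3}{2r+4}$ |
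| $\gamma$ for $r=2$ | $7/8$ | $5/6$ | $3/8$ | $1/6$ | $1/8$ |

*(i) The estimator (7) achieves $|\hat\omega_*-\omega_*|=O_P(\eta^\gamma)$ as $\eta=\varepsilon+n^{-1/2}\to0$.*

*(ii) Suppose that $\mathcal C$ has an interior element and that $w_k\sim\mathcal N(0,\sigma^2\mathbb I)$ with $\sigma>0$. Then there is $c_*>0$ such that, for all small $\eta$, every estimator satisfies*

$$
\sup_{\mathcal C,\,(e_k)}\mathbb P\big(|\hat\omega_*-\omega_*|\ge c_*\eta^\gamma\big)\ge\frac13 .
$$

*Proof.* We have

$$
H=\frac{\omega_{\rm s}}{2a_2},\quad D=\frac{a_1}{a_2},\quad x_{\rm d}'=x_{\rm q}-\kappa,\quad T_{\rm d0}'=\frac1{b_1},\quad x_{\rm d}=x_{\rm d}'+\frac{b_2}{b_1}.
$$

These maps are Lipschitz on $\Theta$, so (i) follows from Proposition 1.

For (ii), perturb one real coordinate of $\vartheta$ by the largest amount allowed in Proposition 2. Use $\operatorname{Re}Z$ for $R_{\rm s}$, $\operatorname{Im}Z$ for $x_{\rm q}$, $\kappa$ for $x_{\rm d}'$, $a_2$ for $H$, $a_1$ for $D$, and $b_1$ for $T_{\rm d0}'$ and $x_{\rm d}$. The chosen physical parameter changes by at least $\lambda\eta^\gamma/C$.

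Let $\tilde y_k=\check y(k/n)-y(k/n)$. Give the original generator the errors $e_k=(\varepsilon/\eta)\tilde y_k$, which are admissible by (15) if $C\lambda\le1$. Give the second generator $e_k=0$. The two data vectors are Gaussian with covariance $\sigma^2\mathbb I$. Their means differ by $(\tilde y_k/(\eta\sqrt n))_k$, a vector of Euclidean norm at most $C\lambda$.

By Pinsker's inequality, the total variation distance of the two laws is at most $C\lambda/(2\sigma)$. This is at most $1/3$ for small $\lambda$. The two error probabilities of any test then sum to at least $2/3$. Apply this to the test that selects the parameter value nearer to the estimate. ∎

**Remark 5.** For $\varepsilon=0$, all errors tend to zero at any fixed noise variance. For example, with $r=2$ the optimal rate for the inertia is $n^{-3/16}$. The two generators in the lower bounds for $H$ and $D$ share their current and all electrical parameters. Knowing these would therefore not improve either exponent.

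## IV. Generators with damper windings

Identifiability of the mechanical parameters does not rely on the third-order approximation. In the standard higher-order phasor models [19], the internal voltages $E_{\rm q},E_{\rm d}$ are linear combinations of the rotor fluxes. They act behind reactances $x_{\rm d}'',x_{\rm q}''$, which in the two-axis model are the transient ones. There are constants $\alpha_{\rm d},\alpha_{\rm q}$ such that $\dot E_{\rm q}+\alpha_{\rm d}I_{\rm d}$ and $\dot E_{\rm d}-\alpha_{\rm q}I_{\rm q}$ depend only on the rotor fluxes and $E_{\rm f}$. These two expressions are Lipschitz in time if $E_{\rm f}$ is.

Put $\vec E=(E_{\rm q}-{\rm j}E_{\rm d}){\rm e}^{{\rm j}x_1}$, $x_\pm=(x_{\rm q}''\pm x_{\rm d}'')/2$ and $\alpha_\pm=(\alpha_{\rm q}\pm\alpha_{\rm d})/2$. With $*$ denoting conjugation, all these models belong to the class

$$
\begin{aligned}
\vec V&=\vec E-(R_{\rm s}+{\rm j}x_+)\vec I-{\rm j}x_-{\rm e}^{2{\rm j}x_1}\vec I^{\,*},\\
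\dot{\vec E}&=-{\rm j}\alpha_+\vec I-{\rm j}\alpha_-{\rm e}^{2{\rm j}x_1}\vec I^{\,*}+\vec u_{\rm r},\\
\dot x_1&=x_2,\qquad\dot x_2=-a_1x_2-a_2T_{\rm e}+u_{\rm m},\qquad T_{\rm e}=P_{\rm t}+R_{\rm s}I_{\rm t}^2 .
\end{aligned}\tag{19}
$$

We treat $\vec u_{\rm r}$ as an arbitrary Lipschitz signal and $u_{\rm m}$ as an arbitrary element of $\mathcal H^2$. In particular, the number of rotor circuits need not be known. The next result uses rotor anisotropy in the same way as signal injection in sensorless drives [21], with the loads supplying the signal.

**Proposition 3.** *Consider (19) with $a_2>0$ and the measurements (3). Let $y$ be load-driven with no switching in the window. Assume that $\vec I^\sharp$ has real rank two throughout and that $[T_{\rm e}]>0$.*

*(i) Suppose that $(x_-,\alpha_-)\ne(0,0)$, and that upper bounds are known for the constants, the states, $|y|$, $\|u_{\rm m}\|_{\mathcal H^2}$ and the Lipschitz norm of $\vec u_{\rm r}$. Then there is an estimator of $R_{\rm s},H,D,x_2$ and $T_{\rm m}$ whose errors tend to zero in probability as $\eta\to0$, uniformly in time.*

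*(ii) If $x_-=\alpha_-=0$, then the class (19) produces the same record for every $H>0$ and every $D$.*

*Proof.* In case (ii), $x_1$ does not appear in the first two equations. The swing equation can then be solved with any $a_1,a_2$ without changing $y$.

For (i), we first prove uniqueness. Let a second model of the form (19) produce the same $y$. Since $\vec E$ and $x_1$ are Lipschitz, Lemma 1(iii) gives, for both models,

$$
\vec V^\sharp=-(R_{\rm s}+{\rm j}x_+)\vec I^\sharp-{\rm j}x_-{\rm e}^{2{\rm j}x_1}(\vec I^\sharp)^* .
$$

A real-linear map on $\mathbb C$ has a unique representation $z\mapsto k_1z+k_2z^*$, and the entries of $\vec I^\sharp$ span $\mathbb C$ over $\mathbb R$. So the two models share $R_{\rm s}$, $x_+$ and $x_-{\rm e}^{2{\rm j}x_1}$. They therefore share $\vec E$ and $T_{\rm e}$. The same argument applied to $\dot{\vec E}$ shows that they share $\alpha_-{\rm e}^{2{\rm j}x_1}$.

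As $(x_-,\alpha_-)\ne(0,0)$, the two rotor angles differ by a constant, and the speeds agree. Subtracting the swing equations gives

$$
\tilde a_1x_2+\tilde a_2T_{\rm e}=\tilde u_{\rm m}\in\mathcal H^2 .
$$

Since $[T_{\rm e}]>0$, Lemma 1(iii) forces $\tilde a_2=0$. Then $\tilde a_1\dot x_2\in\mathcal H^1$, while $[\dot x_2]=a_2^2[T_{\rm e}]>0$. Thus $\tilde a_1=0$ and $\tilde u_{\rm m}=0$.

To construct the estimator, form $\bar y$ with $M=\lceil\sqrt n\rceil$, set it to zero on $[0,M/n)$, and project it onto the known ball containing $y$. Then $\|\bar y-y\|\to0$ in probability.

The known bounds confine the constants and the signals $(x_1,x_2,\vec E,\vec u_{\rm r},u_{\rm m})$ to a set defined by bounds on their sizes, their Lipschitz constants and $\|u_{\rm m}\|_{\mathcal H^2}$. By the Arzelà–Ascoli theorem, this set is compact in the uniform topology. On it, let $J_y$ be the sum of the $L^2$ norms of the residuals of (19), with the differential equations written in integral form. The estimate is a minimizer of $J_{\bar y}$.

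The function $J_y$ is continuous and vanishes at the true model, and $|J_{\bar y}-J_y|\le C\|\bar y-y\|$. By compactness, the minimizers approach the zero set of $J_y$ in probability. On that set, $R_{\rm s},a_1,a_2,x_2$ and $u_{\rm m}$ take their true values. ∎

## V. Conclusion

Under (A1)–(A3), a terminal PMU determines the complete flux-decay model of a generator, including its two inputs, with no data sheet and no controller model. Two least-squares fits attain, for each parameter, the best worst-case rate possible under Gaussian noise. The stator impedance is recovered fastest, the inertia more slowly and the damping slowest. Under the conditions of Proposition 3, inertia and damping remain recoverable when damper windings are present.

The results are asymptotic in the sampling density on a fixed window, and they assume that the phasor model holds on the time scales used. Any distortion by the internal filter of the PMU must be counted in $\varepsilon$. We have not evaluated the constants or tested the estimator numerically. Optimal rates for the class (19), and for long records at a fixed reporting rate, remain open.
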